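# The Price of Truncating the Discretized Signature Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discretized signature kernel of Király and Oberhauser, truncated at degree $m$, is computed from an $\ell\times\ell$ table of kernel increments by a Horner-type recursion with $(m-1)\ell^2$ multiplications. We study how far this can be improved by division-free arithmetic circuits that are exact on all tables. Without subtraction, at least $(m-2)(\ell-2m+4)^2$ multiplications are needed for $3\le m\le \ell/2$. In that class the recursion is therefore optimal, leading constant included, as $m\to\infty$ with $m=o(\ell)$. With subtraction it is not optimal: we give an algorithm with $O(\ell^2m^{(\omega-1)/2+\epsilon})$ operations, in particular $O(\ell^2m^{0.686})$, where $\omega$ is the exponent of matrix multiplication. Conversely, for $3\le m\le\ell/8$ every circuit needs $\Omega(\ell^2\max\{\log m,\,m^{\omega-2}\})$ multiplications. Hence saving any power of $m$ implies subcubic matrix multiplication, and truncation makes the kernel more expensive by an unbounded factor.

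**Keywords:** Signature kernels, string kernels, dynamic programming, arithmetic circuits, matrix multiplication

## 1. Introduction

Király and Oberhauser (2019) turn a kernel $\mathrm k$ on a set $\mathcal X$ into a kernel $\mathrm k^+$ for sequences in $\mathcal X$. In applications one uses its truncation $\mathrm k^+_m$ at a degree $m$. Two facts make the cost of this truncation worth understanding:

(A) The degree is a *statistical parameter*. It plays the role of the degree in polynomial regression, and one would like to choose it from the data without regard to running time.

(B) Truncation *increases the cost* of the known algorithms. For two sequences with $\ell$ increments, $\mathrm k^+$ takes $\ell^2$ multiplications, while the recursion for $\mathrm k_m^+$ takes $(m-1)\ell^2$.

Király and Oberhauser motivate their recursion by Horner's scheme, and recall in their footnote 3 that Horner's scheme is optimal. We ask whether the recursion is optimal too. For exact, division-free computation from a general table of increments, the answer depends on whether one may subtract:

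(a) Among algorithms that *only add and multiply*, the recursion is almost exactly optimal. For $m\geq 3$ fixed and $\ell\to\infty$, at most one of its $m-1$ rounds of multiplications can be saved.

(b) With *subtraction*, the cost per table entry becomes sublinear in $m$. Fast matrix multiplication is both sufficient and necessary for saving a power of $m$, and no circuit removes the dependence on $m$ altogether.

Table 1 summarizes the results. The exponents $\omega-2$ and $(\omega-1)/2$ do not match, and we leave this gap open.

| algorithms | bound | range | source |
|---|---|---|---|
| subtraction-free | $\le(m-1)\ell^2$ | $m\ge1$ | Király and Oberhauser (2019) |
| subtraction-free | $\ge(m-2)(\ell-2m+4)^2$ | $3\le m\le\ell/2$ | Theorem 1 |
| with subtraction | $O(\ell^2m^{(\omega-1)/2+\epsilon})$ | $1\le m\le\ell$ | Theorem 2 |
| with subtraction | $\Omega(\ell^2m^{\omega-2})$ | $3\le m\le\ell/8$ | Theorem 3 |
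| with subtraction | $\Omega(\ell^2\log m)$ | $3\le m\le\ell/8$ | Theorem 4 |

Table 1: Multiplications needed to compute $\mathrm k_m^+$ from the table of increments. The bound of Theorem 2 counts all arithmetic operations.

### 1.1. Kernels as sums over chains

For sequences $x,y\in\mathcal X^{\ell+1}$, let $Z$ be the $\ell\times\ell$ table with entries
$$z_{ij}=\mathrm k(x_{i+1},y_{j+1})-\mathrm k(x_i,y_{j+1})-\mathrm k(x_{i+1},y_j)+\mathrm k(x_i,y_j).$$
By Corollary 4.9 of Király and Oberhauser (2019),
$$\mathrm k_m^+(x,y)=\sum_{r=0}^m\ \sum_{\substack{i_1<\dots<i_r\\ j_1<\dots<j_r}}z_{i_1j_1}\cdots z_{i_rj_r}.\tag{1}$$
Roughly speaking, the recursion spends one multiplication on each cell $(i,j)$ and each position that the cell can take in a product. To show that this is necessary without subtraction, we attach two terms of (1) to almost every such cell and position. We then prove that a single multiplication accounts for at most two of these terms.

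### 1.2. Why subtraction helps

The recursion acts in the same way in every degree. Cut the table into tiles of side $B\approx\sqrt m$, and cut the range of degrees into $B$ intervals of length $B$. A tile applies the same matrix of polynomials to each of the $B$ intervals. Its work is therefore a product of two matrices, which can be computed faster by using cancellation.

### 1.3. Limits to further improvement

For the converse we hide about $(\ell/m)^2$ independent problems of size $m\times m$ in a single table. The difficulty is that a term of (1) may jump between distant parts of the table, so the problems interact. We place entries of opposite sign in adjacent rows and columns, which makes the unwanted terms cancel. The hidden problems are matrix products in Theorem 3 and systems of symmetric polynomial equations in Theorem 4.

### 1.4. Prior art and literature review

The relevant earlier work falls into three groups.

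**(i) Algorithms for sequence kernels.** The cost $O(m\ell^2)$ goes back to the string kernel of Lodhi et al. (2002). It can be reduced when few letters match (Rousu and Shawe-Taylor, 2005). For general tables, it is the cost of Algorithm 3 of Király and Oberhauser (2019), and it is still the cost of the exact method in the recent account of Tóth et al. (2025). Other methods compute approximations. These include PDE solvers for the untruncated kernel of paths (Salvi et al., 2021; Cass et al., 2025) and random features (Tóth et al., 2023). We know of no earlier exact algorithm for general tables whose cost per entry is sublinear in $m$, and of no earlier lower bound on this cost that grows with $m$.

**(ii) Blocking in dynamic programming.** Tiles and their boundary-to-boundary matrices are classical for the edit distance (Masek and Paterson, 1980; Apostolico et al., 1990). Splitting a polynomial into $\sqrt m$ pieces is due to Paterson and Stockmeyer (1973), and Brent and Kung (1978) combined it with fast matrix multiplication. Theorem 2 brings these ideas together.

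**(iii) Algebraic lower bounds.** Horner's scheme was proved optimal by Pan (1966). Tracing a monomial through a subtraction-free circuit is the method of Jerrum and Snir (1982); see also Jukna (2015). For circuits with subtraction we use the asymptotic sum inequality of Schönhage (1981), the degree bound of Strassen (1973), and the derivative inequality of Baur and Strassen (1983). The last two give the classical lower bound for elementary symmetric polynomials. These are the homogeneous parts of (1) for diagonal tables, but that special case yields only $\Omega(\ell\log m)$. Our contributions here are the family of terms in Section 3 and the embeddings in Section 5 and Appendix A.

### 1.5. Outline

Section 2 fixes the model of computation. Section 3 treats subtraction-free algorithms. Section 4 gives the faster algorithm and applies it to string kernels and higher order kernels. Section 5 gives the lower bounds for circuits with subtraction, with one proof deferred to Appendix A.

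### 1.6. Notation

| symbol | meaning |
|---|---|
| $[n]$ | the set $\{1,\dots,n\}$ |
| $(i,j)$ | the cell in row $i$ from the top and column $j$ from the left |
| $[\lambda^r]f$ | the coefficient of $\lambda^r$ in $f$ |
| $P_r,\ G_Z$ | the sum over chains of $r$ cells, and its generating polynomial |
| $L,\ L_+$ | the least number of multiplications, with and without subtraction |
| $\omega$ | the exponent of matrix multiplication, which is the same over $\mathbb Q,\mathbb R,\mathbb C$ |

## 2. The chain polynomial

In this section we write the kernel as a polynomial in the table and specify which algorithms we consider.

**Definition 2.1** *Write $(i,j)\prec(i',j')$ if $i<i'$ and $j<j'$. A chain is a set of cells that is totally ordered by $\prec$, and we identify it with the product of its entries. Let $P_r(Z)$ be the sum of all chains with $r$ cells, with $P_0=1$, and let*
$$G_Z(\lambda)=\sum_{r\ge0}P_r(Z)\lambda^r .$$

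Thus $\mathrm k_m^+=P_0+\dots+P_m$ and $\mathrm k^+=G_Z(1)$. Let $K(i,j)$ be the polynomial $G$ of the subtable $[i]\times[j]$. A chain in this subtable either ends at $(i,j)$, or avoids row $i$ or column $j$. Hence
$$K(i,j)=K(i-1,j)+K(i,j-1)+(\lambda z_{ij}-1)K(i-1,j-1),\tag{2}$$
with $K(0,\cdot)=K(\cdot,0)=1$. For $\lambda=1$ this computes the untruncated kernel with at most $\ell^2$ multiplications.

**Definition 2.2** *A circuit is a straight-line program that applies $+,-,\times$ to the entries $z_{ij}$ and to complex constants. It is subtraction-free if it uses only $+$, $\times$ and nonnegative real constants. We count a multiplication only if neither factor is a constant polynomial. Let $L(\ell,m)$ be the least number of multiplications in a circuit that computes the polynomial (1). Let $L_+(\ell,m)$ be the least number in a subtraction-free circuit.*

The entries $z_{ij}$ are inputs, so the subtractions that define them do not count. Algorithm 3 of Király and Oberhauser (2019) shows that $L_+(\ell,m)\le(m-1)\ell^2$.

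**Remark 2.3 (Scope of the model)** *Access to the individual kernel values does not help a circuit that is correct for every positive definite kernel. Indeed, take $2\ell+2$ distinct points and put*
$$\mathrm k(x_i,x_{i'})=1_{i=i'},\qquad \mathrm k(y_j,y_{j'})=1_{j=j'},\qquad \mathrm k(x_i,y_j)=\sum_{i'<i,\ j'<j}z_{i'j'}.$$
*This kernel is positive definite for all small $Z$, and its table is $Z$. The substitution costs no multiplications, and a polynomial identity on an open set holds everywhere. Our lower bounds make no claim about approximations, or about algorithms tailored to a fixed alphabet or a fixed low-dimensional space.*

## 3. Optimality of the recursion without subtraction

The main result of this section is the following.

**Theorem 1** *For $3\le m\le\ell/2$,*
$$(m-2)(\ell-2m+4)^2\le L_+(\ell,m)\le(m-1)\ell^2 .$$
*In particular, $L_+(\ell,m)=(1+o(1))\,m\ell^2$ as $m\to\infty$ with $m=o(\ell)$.*

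Throughout the section we fix a subtraction-free circuit for (1). Its monomials of top degree form the set $\mathcal M$ of chains with $m$ cells.

### 3.1. Multiplications as colourings

For a gate $g$, let $\operatorname{top}(g)$ be the set of monomials of top degree in the polynomial computed at $g$. Let $\operatorname{ctx}(g)$ be the set of monomials $\mu$ with $\mu\cdot\operatorname{top}(g)\subseteq\mathcal M$. For a multiplication $g=g'\times g''$, put
$$\mathcal F_1=\operatorname{top}(g'),\qquad\mathcal F_2=\operatorname{top}(g''),\qquad\mathcal F_3=\operatorname{ctx}(g).$$
Nothing cancels, so $\operatorname{top}(g)=\mathcal F_1\mathcal F_2$ and $\mathcal F_1\mathcal F_2\mathcal F_3\subseteq\mathcal M$.

**Definition 3.1** *Let $M\in\mathcal M$ have three marked cells. The multiplication $g$ splits $M$ if $M=\mu_1\mu_2\mu_3$ with $\mu_k\in\mathcal F_k$, and each $\mu_k$ contains one marked cell.*

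**Lemma 3.2** *Every chain in $\mathcal M$ with three marked cells is split by some multiplication whose factors are both nonconstant.*

**Proof** We walk from the output towards the inputs. At the current gate $g$ we keep a divisor $\nu\in\operatorname{top}(g)$ of $M$ that contains at least two marked cells and satisfies $M/\nu\in\operatorname{ctx}(g)$. Initially $\nu=M$.

At an addition, move to an input $g'$ that contains $\nu$. Then $\nu\in\operatorname{top}(g')\subseteq\operatorname{top}(g)$, so the conditions are preserved.

At a multiplication, write $\nu=\nu'\nu''$ with $\nu'\in\operatorname{top}(g')$ and $\nu''\in\operatorname{top}(g'')$. If one factor, say $\nu'$, contains at least two marked cells, move to $g'$. The conditions are preserved because $\nu''\operatorname{top}(g')\subseteq\operatorname{top}(g)$. Otherwise $\nu'$, $\nu''$ and $M/\nu$ contain one marked cell each, and $g$ splits $M$. This case must occur eventually, since the inputs of the circuit have degree at most one. ∎

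We say that two cells *clash* if neither precedes the other. Equivalently, one lies weakly below and weakly to the left of the other. In particular, a cell clashes with itself.

**Lemma 3.3** *Suppose that $g$ splits some chain. Give a cell the colour $k$ if it occurs in a monomial of $\mathcal F_k$. Then*

*(i) no cell has two colours, and coloured cells that clash have the same colour;*

*(ii) for each $k$, all chains split by $g$ have the same number of cells of colour $k$.*

**Proof** The three sets $\mathcal F_k$ are nonempty. Any two monomials from different sets can therefore be completed to a product in $\mathcal M$. Such a product is a squarefree chain, which gives (i). All monomials of $\mathcal F_k$ have the same degree, which gives (ii). ∎

### 3.2. A family of chains that is hard to share

Let $D_t=(t,t)$ and $E_t=(\ell+1-t,\ell+1-t)$.

**Definition 3.4** *Let $0\le r\le m-3$ and $s=m-3-r$, and let $m-1\le i,j\le\ell-m+2$. The witness of type I with label $(r,i,j)$ is the chain*
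$$D_1\prec\dots\prec D_r\prec a\prec p\prec c\prec E_s\prec\dots\prec E_1$$
*with marked cells*
$$a=(i-1,\,r+1),\qquad p=(i,j),\qquad c=(\ell-s,\,j+1).$$
*The witness of type II with the same label is its transpose.*

We regard witnesses as distinct if their types or labels differ. There are then $2(m-2)(\ell-2m+4)^2$ of them.

In type I, the row of $a$ is at least $m-2$ and its column is at most $m-2$. Likewise, the row of $c$ is at least $\ell-m+3$ and its column is at most $\ell-m+3$. This gives the following clashes, where primes refer to a second witness.

* **(C1)** In either type, $a$ clashes with $D_t$ for $r<t\le m-3$, and $c$ clashes with $E_t$ for $s<t\le m-3$.
* **(C2)** If the types differ, then $a$ clashes with $a'$.
* **(C3)** Let both types be I. If $i<i'$, then $a'$ clashes with $p$. If $j<j'$, then $c$ clashes with $p'$.

**Proposition 3.5** *A multiplication splits at most two witnesses.*

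**Proof** Write $\chi$ for the colouring given by the multiplication. All witnesses below are split by it, so the three marked cells of each have three different colours.

*Step 1: if $r<r'$, then $\chi(a)=\chi(c')$.* The marked cells contribute one cell of each colour to both witnesses. Among the unmarked cells, only the second witness has $D_{r+1},\dots,D_{r'}$, and only the first has $E_{s'+1},\dots,E_s$. The remaining ones are common to both. By (C1), these cells $D_t$ all have colour $\chi(a)$, and these cells $E_t$ all have colour $\chi(c')$. By Lemma 3.3(ii) the two colours agree.

*Step 2: distinct witnesses of the same type have $\chi(p)\ne\chi(p')$.* By symmetry we may assume that the type is I. Suppose that $\chi(p)=\chi(p')$. If $i<i'$, then (C3) gives $\chi(a')=\chi(p)=\chi(p')$, which is impossible. Exchanging the witnesses, we conclude that $i=i'$. The second part of (C3) gives $j=j'$ in the same way.

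Now $a$ and $a'$ lie in one row, so $\chi(a)=\chi(a')$. The labels differ, so we may assume $r<r'$. Step 1 gives $\chi(a')=\chi(c')$, which is impossible.

*Step 3.* By Step 2 and Lemma 3.3(i), two distinct witnesses of the same type can be ordered so that $p\prec p'$. Then (C3), or its transpose, gives
$$\chi(a')=\chi(p)\ne\chi(a).\tag{3}$$
Suppose that there is a third witness. If it has the other type, then (C2) gives $\chi(a)=\chi(a'')=\chi(a')$, contradicting (3). If it has the same type, order all three so that $p\prec p'\prec p''$. Then (3) gives $\chi(p)=\chi(a'')=\chi(p')$, contradicting Step 2. ∎

**Proof of Theorem 1** By Lemma 3.2 each of the $2(m-2)(\ell-2m+4)^2$ witnesses is split by a counted multiplication. By Proposition 3.5 there are at least half as many multiplications as witnesses. ∎

## 4. A faster algorithm: from cells to tiles

We now show that the bound of Theorem 1 fails by a power of $m$ once subtraction is allowed.

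**Theorem 2** *Let $\epsilon>0$ and $1\le m\le\ell$. Given the table $Z$, all of $P_0(Z),\dots,P_m(Z)$, and hence all of $\mathrm k_1^+,\dots,\mathrm k_m^+$, can be computed exactly with*
$$O\big(\ell^2m^{(\omega-1)/2+\epsilon}\big)$$
*additions, subtractions and multiplications, and storage for $O(\ell m)$ further numbers.*

The bound $\omega<2.371339$ of Alman et al. (2025) gives $O(\ell^2m^{0.686})$. The bound $\omega\le9/4$ announced by OpenAI (2026) gives $O(\ell^2m^{5/8+\epsilon})$. We prove the theorem for a class of recursions that contains (2).

**Definition 4.1** *A local recursion of dimension $D$ and degree $\delta$ defines vectors $K(i,j)\in\mathbb R[\lambda]^D$ by*
$$K(i,j)=U_{ij}K(i-1,j)+V_{ij}K(i,j-1)+W_{ij}K(i-1,j-1),\qquad i,j\in[\ell],$$
*with $K(0,\cdot)=K(\cdot,0)=\kappa\in\mathbb R^D$. Here $U_{ij},V_{ij},W_{ij}$ are given matrices of polynomials of degree at most $\delta$.*

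Fix $D$, $\delta$ and $\eta\in(\omega,3]$. The implied constants below may depend on them.

### 4.1. Transfer matrices

We store one vector $f_k$ for each diagonal $k=j-i$, and initially $f_k=\kappa$. To *process* the cell $(i,j)$ is to perform the update
$$f_k\leftarrow U_{ij}f_{k+1}+V_{ij}f_{k-1}+W_{ij}f_k .$$
If every cell is processed after its upper and left neighbours, this replaces $K(i-1,j-1)$ by $K(i,j)$.

Processing a $B\times B$ tile involves only $2B+1$ consecutive vectors $f_k$. It multiplies their concatenation by a square matrix of size $D(2B+1)$ over $\mathbb R[\lambda]$, which we call the *transfer matrix* of the tile. A sequence of dependent updates inside the tile has at most $2B-1$ cells. The entries of the transfer matrix therefore have degree at most $\delta(2B-1)$.

**Lemma 4.2**

*(i) Two matrices of size $O(B)$ whose entries have degree $O(B)$ can be multiplied with $O(B^{\eta+1})$ operations.*

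*(ii) If $B$ is a power of two, the transfer matrix of a $B\times B$ tile can be computed with $O(B^{\eta+1})$ operations.*

*Both computations need $O(B^3)$ storage.*

**Proof** For (i), evaluate both matrices at $O(B)$ fixed rational points, multiply the values, and interpolate. Evaluation and interpolation each multiply a constant matrix of size $O(B)\times O(B)$ by a matrix of size $O(B)\times O(B^2)$. Each of the three stages thus consists of $O(B)$ products of scalar matrices of size $O(B)$. We carry these out one after another.

For (ii), the transfer matrix of a tile is the product of those of its four quarters, each extended by an identity block. By (i) the cost satisfies $t(B)\le4t(B/2)+O(B^{\eta+1})$. Since $2^{\eta+1}>4$, this gives $t(B)=O(B^{\eta+1})$. Storage is reused between the recursive calls. ∎

### 4.2. Applying a tile to all degrees

---
**Algorithm 1** Evaluation of a local recursion up to degree $m$.

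**Input:** A local recursion on $[\ell]\times[\ell]$ and a degree $1\le m\le\ell$.
**Output:** $K(\ell,\ell)\bmod\lambda^{m+1}$.

1. Let $B$ be the least power of two with $B^2\ge m+1$.
2. Extend the side of the grid to a multiple of $B$, using cells with $U=V=-W=\mathrm{Id}$.
3. Set $f_k\leftarrow\kappa$ for all $k$.
4. For each $B\times B$ tile, row by row and from left to right:
   * compute its transfer matrix $T$;
   * write the concatenation of its $2B+1$ vectors $f_k$ as $\sum_{u=0}^{B-1}\lambda^{uB}v_u$, with $\deg v_u<B$;
   * compute the matrix product $T\cdot(v_0\mid\dots\mid v_{B-1})$;
   * replace the concatenation by $\sum_u\lambda^{uB}\,Tv_u\bmod\lambda^{m+1}$.
5. Return $f_0$.
---

**Proposition 4.3** *Algorithm 1 is correct. It uses $O(\ell^2m^{(\eta-1)/2})$ operations and $O(\ell m)$ working storage.*

**Proof** The value of $K$ at the last corner equals $\kappa$ plus the sum over all cells of the mixed differences
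$$K(i,j)-K(i-1,j)-K(i,j-1)+K(i-1,j-1).$$
These vanish on the added cells, so step 2 does not change the answer. Step 4 applies the transfer matrices in an admissible order, modulo $\lambda^{m+1}$. This proves correctness.

By Lemma 4.2 a tile costs $O(B^{\eta+1})$ operations. This absorbs the $O(B^3)$ additions needed to reassemble the vector. There are $O(\ell^2/B^2)$ tiles and $B=\Theta(\sqrt m)$, so the total is
$$O(\ell^2B^{\eta-1})=O(\ell^2m^{(\eta-1)/2}).$$
The vectors $f_k$ occupy $O(\ell m)$ storage, and the current tile occupies $O(B^3)=O(\ell m)$. ∎

Theorem 2 follows by applying Proposition 4.3 to (2).

### 4.3. Other kernels for sequences

**Corollary 4.4** *The bounds of Theorem 2 also hold for*

*(i) the string kernel of Lodhi et al. (2002), with strings of length $\ell$, subsequences of length $m$ and any decay factor $\theta$;*

*(ii) the kernel $\mathrm k^+_{(d,m)}$ of Király and Oberhauser (2019, Appendix B), for every fixed order $d$.*

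**Proof** In each case we exhibit a local recursion. We write $\sigma$ for $\lambda z_{ij}$.

For (i), let $z_{ij}=1_{x_i=y_j}$. A chain from $(i_1,j_1)$ to $(i,j)$ carries the weight $\theta^{(i-i_1+1)+(j-j_1+1)}$. The chains ending at $(i,j)$ have generating polynomial $A(i,j)=\theta^2\sigma\,(1+N(i-1,j-1))$, where $N$ vanishes on the boundary and
$$N(i,j)=\theta N(i-1,j)+\theta N(i,j-1)-\theta^2N(i-1,j-1)+A(i,j).$$
Let $S(i,j)$ be the sum of $A$ over $[i]\times[j]$. Then $(1,N,S)$ obeys a local recursion of degree one, and the kernel is $[\lambda^m]S(\ell,\ell)$.

For (ii), the kernel is a sum over pairs of weakly increasing index sequences with multiplicities at most $d$, divided by the factorials of the multiplicities (their Proposition B.7). Let $A^{r,s}(i,j)$ collect the pairs that end in exactly $r$ copies of $i$ and $s$ copies of $j$. Put
$$R^r(i,j)=\sum_{j'\le j,\,s}A^{r,s}(i,j'),\qquad C^s(i,j)=\sum_{i'\le i,\,r}A^{r,s}(i',j),\qquad S(i,j)=1+\sum_{i'\le i,\,r}R^r(i',j).$$
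Removing the last pair of indices gives, for $2\le r,s\le d$,
$$A^{1,1}=\sigma S(i-1,j-1),\quad A^{r,1}=\frac\sigma rR^{r-1}(i,j-1),\quad A^{1,s}=\frac\sigma sC^{s-1}(i-1,j),\quad A^{r,s}=\frac\sigma{rs}A^{r-1,s-1}.$$
These are the identities behind their Algorithm 6, with time reversed. They show that $(S,R^1,\dots,R^d,C^1,\dots,C^d)$ obeys a local recursion of dimension $2d+1$ and degree $d$. The kernel is the sum of the coefficients of $S(\ell,\ell)$ up to degree $m$. ∎

**Remark 4.5** *These are operation counts in exact arithmetic. We make no claim about numerical stability, or about speed at the small degrees that are common in practice.*

## 5. Lower bounds for circuits with subtraction

In this section we show that the use of fast matrix multiplication is unavoidable, and that some dependence on $m$ remains even if $\omega=2$.

**Theorem 3** *For $3\le m\le\ell/8$,*
$$L(\ell,m)\ge\frac{\ell^2(m-2)^{\omega-2}}{1014}.$$

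**Theorem 4** *There is an absolute constant $c_0>0$ such that $L(\ell,m)\ge c_0\,\ell^2\log m$ for $3\le m\le\ell/8$.*

Both bounds hold however long the sequences are compared with $m$. The following consequence of Theorem 3 is immediate.

**Corollary 5.1** *Suppose that $L(\ell,m)=O(\ell^2m^\gamma)$ along some sequence of pairs with $m\to\infty$ and $\ell\ge8m$. Then $\omega\le2+\gamma$.*

### 5.1. Probing the table

Let $X$ be a square table of side at most $\ell-1$. Pad it with zeros to an $\ell\times\ell$ table $Z$, and then set $z_{\ell\ell}=-1$. This gives $G_Z=(1-\lambda)G_X$, so the value of (1) at $Z$ is $P_m(X)$. Hence $P_m(X)$ can be computed with $L:=L(\ell,m)$ multiplications.

Put
$$h=m-3,\qquad b=m-2,\qquad\beta=3b,\qquad\mathcal R=\mathbb C[\lambda]/(\lambda^b).$$
Let $q$ be the largest integer with $(5q+3)b\le\ell-1$. Since $m\le\ell/8$, we have $q\ge1$. By maximality $\ell\le(5q+8)b\le13qb$, so
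$$q\ge\frac{\ell}{13b}.\tag{4}$$

We take $X$ of side $(5q+3)b$. Divide its rows into $q+1$ *free bands* of $\beta$ rows, separated by $q$ *probe bands*. A probe band consists of $b$ pairs of adjacent rows, and $(I,u)$ denotes the $u$-th pair of the $I$-th probe band. Number the free rows $1,\dots,(q+1)\beta$, skipping the probe rows. Probe band $I$ then lies between the free rows $I\beta$ and $I\beta+1$. Divide and number the columns in the same way.

**Definition 5.2** *Let $Y$ be a square table of side $(q+1)\beta$. The probed table $X$ has the following entries, and zeros elsewhere.*

1. *The free rows and free columns carry $Y$.*
2. *In the free column $t$, the row pair $(I,u)$ carries $a_{Iut}$ in its upper row and $-a_{Iut}$ in its lower row.*
3. *In the free row $s$, the column pair $(J,v)$ carries $-c_{sJv}$ in its left column and $c_{sJv}$ in its right column.*
4. *The lower row of $(I,u)$ meets the left column of $(J,v)$ in the entry $w_{IuJv}$.*

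*Let $T_Y(a,w,c)$ be the part of $P_m(X)$ that has degree one in each of the groups of variables $a$, $w$, $c$.*

We write $G_Y(\le s,<t)$ for the chain polynomial of the part of $Y$ with rows $\le s$ and columns $<t$, and similarly for other inequalities.

**Lemma 5.3** *For every $Y$,*
$$T_Y=\sum_{I,J\in[q]}\ \sum_{u,v\in[b]}w_{IuJv}\,[\lambda^h]\big(A_{IuJ}\,C_{IJv}\big),$$
*where*
$$A_{IuJ}=\sum_{t\le J\beta}a_{Iut}\,G_Y(\le I\beta,<t),\qquad C_{IJv}=\sum_{s>I\beta}c_{sJv}\,G_Y(>s,>J\beta).$$

**Proof** A contributing chain has one $a$-cell, one $w$-cell, one $c$-cell and $h$ cells of $Y$.

Suppose that the $w$-cell is not in the row pair of the $a$-cell. Then no other cell of the chain lies in this pair. Moving the $a$-cell to the other row of the pair gives a chain of the opposite sign, so all such chains cancel. Among the remaining chains, those whose $w$-cell is not in the column pair of the $c$-cell cancel in the same way.

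Consider a surviving chain through $w_{IuJv}$. Its $a$-cell lies in the upper row of $(I,u)$, and hence in a free column $t\le J\beta$. Its $c$-cell lies in the right column of $(J,v)$, and hence in a free row $s>I\beta$. Both carry a plus sign. No cell fits between the $a$-cell and the $w$-cell, or between the $w$-cell and the $c$-cell. The cells before the $a$-cell are enumerated by $G_Y(\le I\beta,<t)$. Those after the $c$-cell are enumerated by $G_Y(>s,>J\beta)$. ∎

### 5.2. Independent matrix products

The *rank* of a trilinear form in $a,w,c$ is the least number of terms in an expression of it as a sum of products of three linear forms, one in each group. The next lemma is standard.

**Lemma 5.4** *For every constant table $Y$, the form $T_Y$ has rank at most $6L$.*

**Proof** Take a circuit for $P_m(X)$ with $L$ multiplications, and decompose the value of each gate by its degrees in $a,w,c$. The $aw$-part of a product $fg$ is $f_ag_w+f_wg_a$ plus a linear combination of the $aw$-parts of $f$ and $g$. By induction, the $aw$-parts of all gates lie in the span of $2L$ products of two linear forms. The same holds for the $ac$-parts and the $wc$-parts.

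By a second induction, the trilinear part of every gate is a sum of such bilinear parts, each multiplied by a linear form in the third group. Collecting terms leaves at most $6L$ products. ∎

We use the asymptotic sum inequality in the following form (Schönhage, 1981; Bürgisser et al., 1997, Chapter 15). *A sum of $N$ copies of the matrix multiplication form $\sum_{u,v,r\in[b]}a_{ur}w_{uv}c_{vr}$, in disjoint sets of variables, has rank at least $Nb^\omega$.*

**Proof of Theorem 3** Let all entries of $Y$ equal one. Then
$$G_Y(\le I\beta,<t)=\sum_r\binom{I\beta}{r}\binom{t-1}{r}\lambda^r,$$
$$G_Y(>s,>J\beta)=\sum_r\binom{(q+1)\beta-s}{r}\binom{(q+1-J)\beta}{r}\lambda^r .$$
The polynomials $\binom\xi0,\dots,\binom\xi h$ in $\xi$ have degrees $0,\dots,h$. Their values at any $b$ distinct points therefore form an invertible matrix. The two binomial factors that do not involve $t$ or $s$ are nonzero for $r\le h$. Hence the first family spans $\mathcal R$ as $t$ runs through any one free band, and the second does so as $s$ runs through any one free band.

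Passing from $A_{Iu,J-1}$ to $A_{IuJ}$ brings in the variables of one new free band. So the linear map $a\mapsto(A_{IuJ})_{I,u,J}\in\mathcal R^{q^2b}$ is surjective. The same argument, with $I$ decreasing, shows that $c\mapsto(C_{IJv})_{I,J,v}$ is surjective.

Substituting linear right inverses of these maps does not increase the rank. It turns the coefficients $A^r_{IuJ}=[\lambda^r]A_{IuJ}$ and $C^r_{IJv}=[\lambda^r]C_{IJv}$, for $0\le r\le h$, into independent variables. By Lemma 5.3, $T_Y$ becomes
$$\sum_{I,J\in[q]}\ \sum_{u,v\in[b]}\ \sum_{r=0}^{h}A^r_{IuJ}\,w_{IuJv}\,C^{h-r}_{IJv}.$$
This is a sum of $q^2$ matrix multiplication forms of size $b$ in disjoint variables. Therefore $6L\ge q^2b^\omega$, and (4) gives $L\ge\ell^2b^{\omega-2}/(6\cdot13^2)$. ∎

Theorem 4 uses Lemma 5.3 with a different table $Y$. Its proof is given in Appendix A.

## Appendix A. Proof of Theorem 4

For $m\le8$ the claim follows from Theorem 3, since $\omega\ge2$. Assume $m\ge9$, keep the notation of Section 5, and put
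$$n=\lfloor(h-2)/2\rfloor .$$
Then $n\ge2$, $n\ge m/5$ and $2n+2\le h$. We use two classical facts; see Bürgisser et al. (1997, Chapters 7 and 8).

* *Derivative inequality* (Baur and Strassen, 1983). If a polynomial can be computed with $N$ multiplications, then all its first partial derivatives can be computed together with at most $3N$ multiplications.
* *Degree bound* (Strassen, 1973). Polynomials that can be computed together with $N$ multiplications have at most $2^N$ isolated common zeros over $\mathbb C$. This follows from Bézout's inequality after adding one variable and one quadratic equation for each multiplication.

We construct a system with $(n!)^{nq^2}$ isolated solutions, and then express it through derivatives of $T_Y$.

### A.1. A system with many solutions

Divide $Y$ into blocks of side $\beta$. For $I,J\in[q]$, block $(I,J)$ contains the following cells, in coordinates local to the block:

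* the *root* $(1,1)$;
* the *spine* cells $(4n+r-1,\ r)$ for $2\le r\le h$;
* for $u\in[n]$ and $t\in[2n+1]$, the cell of *wire* $u$ at *time* $t$, which is
$$\big(1+t+2(n-u),\ \ h+t+2(u-1)\big).$$

All coordinates are at most $h+4n-1<\beta$. The root precedes all other listed cells. The spine is a chain, and each of its cells clashes with every wire cell. For two wire cells,
$$(u,t)\prec(u',t')\quad\text{if and only if}\quad t'-t>2|u-u'|.\tag{5}$$

Call the root, the spine cells and the wire cells at odd times *heavy*. They all receive a constant $\tau=\tau_{IJ}$, which is chosen below. Wire $u$ at time $2k$ receives an unknown $\xi_{uk}$, for $k\in[n]$. All other entries of the block are zero. Each block has its own unknowns, and we suppress the indices $I,J$ on them.

For a local column $k<\beta$, put
$$H(k)=G_Y\big(\le I\beta,\ <(J-1)\beta+k+1\big)-G_Y\big(\le I\beta,\ <(J-1)\beta+k\big).\tag{6}$$
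This enumerates the nonempty chains in rows $\le I\beta$ whose last cell lies in that column. Its constant term is zero, and it depends only on blocks $(I',J')$ with $I'\le I$ and $J'\le J$.

Let $k_u=h+2n+2u-1$ be the column of the last cell of wire $u$. Let $\Gamma=G_Y(\le(I-1)\beta,\le(J-1)\beta)$, which has constant term one and does not involve block $(I,J)$.

**Lemma A.1** *For $r\in[h]$ and $u\in[n]$, the expressions $\tau^{-r}H(r)$ and $\tau^{-(n+2)}H(k_u)$ are polynomial in $1/\tau$. At $1/\tau=0$ they equal, respectively,*
$$\lambda^r\,\Gamma\qquad\text{and}\qquad\lambda^{n+2}\,\Gamma\prod_{k=1}^n(1+\lambda\xi_{uk}).$$

**Proof** A chain counted by (6) that enters the block stays in it. If it contains the root, then its cells before the root are enumerated by $\Gamma$.

The only nonzero cells of the block in columns $\le r$ are the root and the first $r-1$ spine cells. So $H(r)$ has degree at most $r$ in $\tau$, and the term $\tau^r$ comes from the chains that contain all of them. This proves the first claim.

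A nonzero chain counted by $H(k_u)$ that enters the block ends in a wire cell, and so contains no spine cell. By (5) its times increase strictly. It thus has at most $n+2$ heavy cells in the block, with equality exactly when it contains the root and a cell at every odd time. In that case consecutive times differ by at most two, so (5) forces it to stay on one wire. It ends at time $2n+1$ in column $k_u$, so this is wire $u$. Each of the cells at even times can be included or omitted independently, which gives the product. ∎

For each block and each $u\in[n]$, define
$$E_{IuJ}=\tau^{-(n+2)}H(k_u)-\sum_{r=1}^h\zeta_{ur}\,\tau^{-r}H(r)\ \in\ \lambda\mathcal R .$$
For $k\in[n]$ we fix $\zeta_{u,n+2+k}=e_k(1,\dots,n)$, where $e_k$ is the elementary symmetric polynomial of degree $k$. The other $h-n$ coefficients $\zeta_{ur}$ are unknowns. The space $\lambda\mathcal R$ has dimension $h$. So the conditions $E_{IuJ}=0$ give $nh$ equations for the $nh$ unknowns of the block.

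**Lemma A.2** *The constants $\tau_{IJ}$ can be chosen so that the system*
$$E_{IuJ}=0\qquad(I,J\in[q],\ u\in[n])\tag{7}$$
*has at least $(n!)^{nq^2}$ isolated solutions.*

**Proof** Treat the blocks in lexicographic order, and fix values for the unknowns of all earlier blocks. By Lemma A.1, at $1/\tau=0$ the equations of the current block are
$$\Gamma\cdot\Big(\lambda^{n+2}\prod_{k=1}^n(1+\lambda\xi_{uk})-\sum_{r=1}^h\zeta_{ur}\lambda^r\Big)=0\qquad(u\in[n]).$$
Multiplication by $\Gamma$ is invertible on $\lambda\mathcal R$. The equations are therefore linearly equivalent to the following: $\zeta_{u,n+2}=1$, the other unknown $\zeta_{ur}$ vanish, and $e_k(\xi_{u1},\dots,\xi_{un})=e_k(1,\dots,n)$ for $k\in[n]$.

The last condition says that $(\xi_{u1},\dots,\xi_{un})$ is a permutation of $(1,\dots,n)$. This gives $(n!)^n$ solutions for the block. At each of them the Jacobian is nonsingular, since the Jacobian determinant of $(e_1,\dots,e_n)$ is the Vandermonde product up to sign.

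By the implicit function theorem, there are still $(n!)^n$ distinct nonsingular solutions for all large $\tau$. Only finitely many solutions have been retained from the earlier blocks, so one value of $\tau_{IJ}$ works for all of them. We retain $(n!)^n$ extensions of each.

In the end we have $(n!)^{nq^2}$ solutions of (7). At each of them the full Jacobian is block triangular with nonsingular diagonal blocks, so they are isolated. ∎

### A.2. Reading the system off the kernel

By (6), we can choose the $a_{Iut}$ as affine functions of the unknowns $\zeta$ such that, in $\mathcal R$,
$$A_{IuJ}=\sum_{J'\le J}E_{IuJ'}\qquad(I,J\in[q],\ u\in[n]).$$
Set the remaining variables $a$ to zero. Then (7) is equivalent to the vanishing of all these $A_{IuJ}$ in $\mathcal R$.

It remains to specify $c$ and the last bands of $Y$, which do not affect (7). Fill the last $\beta$ columns of $Y$ with a constant $\rho$, and the rest of its last $\beta$ rows with zeros.

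**Lemma A.3** *There are constants $\rho$ and $c$ such that, at every solution retained in Lemma A.2 and for all $I,J\in[q]$, the polynomials $C_{IJ1},\dots,C_{IJb}$ form a basis of $\mathcal R$.*

**Proof** Fix a retained solution and $I,J$. The coefficient $[\lambda^r]G_Y(>s,>J\beta)$ is a polynomial of degree at most $r$ in $\rho$. Its coefficient of $\rho^r$ is
$$\binom{(q+1)\beta-s}{r}\binom\beta r .$$
Form the determinant of the coefficients $[\lambda^r]G_Y(>s,>J\beta)$ over $0\le r\le h$ and $I\beta<s\le I\beta+b$. Its coefficient of $\rho^{0+1+\dots+h}$ is nonzero, as in the proof of Theorem 3. We can therefore choose $\rho$ so that all these determinants are nonzero, at all retained solutions.

At each retained solution, the linear map $c\mapsto(C_{IJv})_{I,J,v}\in\mathcal R^{q^2b}$ is now surjective, again as in that proof. The vectors $c$ for which the claim fails thus lie in a finite union of proper algebraic subsets. Choose $c$ outside this union. ∎

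**Proof of Theorem 4** The pairing $(f,g)\mapsto[\lambda^h](fg)$ is nondegenerate on $\mathcal R$, and being a basis is an open condition. By Lemmas 5.3 and A.3, near each retained solution the system (7) is therefore equivalent to
$$\frac{\partial T_Y}{\partial w_{IuJv}}=[\lambda^h]\big(A_{IuJ}C_{IJv}\big)=0\qquad(I,J\in[q],\ u\in[n],\ v\in[b]).\tag{8}$$
So (8), as a system in the unknowns $\xi$ and $\zeta$, has at least $(n!)^{nq^2}$ isolated solutions.

Next we bound the cost of the polynomials in (8). Run the circuit for $P_m(X)$ with $a,w,c$ replaced by $\varepsilon_1a,\varepsilon_2w,\varepsilon_3c$, modulo $\varepsilon_1^2,\varepsilon_2^2,\varepsilon_3^2$. The coefficient of $\varepsilon_1\varepsilon_2\varepsilon_3$ in the output is $T_Y$, as a polynomial in $Y,a,w,c$. Each multiplication becomes at most $3^3=27$ multiplications of coefficients. By the derivative inequality, all partial derivatives of $T_Y$ can be computed with $81L$ multiplications. Our choices of $Y$, $a$ and $c$ are affine in $\xi$ and $\zeta$, so substituting them costs nothing further.

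The degree bound now gives
$$81L\ \ge\ nq^2\log_2 n!\ \ge\ \tfrac12\,q^2n^2\log_2n .$$
By (4) we have $q\ge\ell/(13m)$. Together with $n\ge\max\{2,m/5\}$, this gives $L\ge c_0\,\ell^2\log m$ for an absolute constant $c_0>0$. ∎

## References

Josh Alman, Ran Duan, Virginia Vassilevska Williams, Yinzhan Xu, Zixuan Xu, and Renfei Zhou. More asymmetry yields faster matrix multiplication. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2025.

Alberto Apostolico, Mikhail J. Atallah, Lawrence L. Larmore, and Scott McFaddin. Efficient parallel algorithms for string editing and related problems. *SIAM Journal on Computing*, 19(5):968–988, 1990.

Walter Baur and Volker Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22(3):317–330, 1983.

Richard P. Brent and H. T. Kung. Fast algorithms for manipulating formal power series. *Journal of the ACM*, 25(4):581–595, 1978.

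Peter Bürgisser, Michael Clausen, and M. Amin Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

Thomas Cass, Francesco Piatti, and Jeffrey Pei. Numerical schemes for signature kernels. arXiv:2502.08470, 2025.

Mark Jerrum and Marc Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29(3):874–897, 1982.

Stasys Jukna. Lower bounds for tropical circuits and dynamic programs. *Theory of Computing Systems*, 57(1):160–194, 2015.

Franz J. Király and Harald Oberhauser. Kernels for sequentially ordered data. *Journal of Machine Learning Research*, 20:1–45, 2019.

Huma Lodhi, Craig Saunders, John Shawe-Taylor, Nello Cristianini, and Chris Watkins. Text classification using string kernels. *Journal of Machine Learning Research*, 2:419–444, 2002.

William J. Masek and Michael S. Paterson. A faster algorithm computing string edit distances. *Journal of Computer and System Sciences*, 20(1):18–31, 1980.

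OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

Victor Ya. Pan. Methods of computing values of polynomials. *Russian Mathematical Surveys*, 21(1):105–136, 1966.

Michael S. Paterson and Larry J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM Journal on Computing*, 2(1):60–66, 1973.

Juho Rousu and John Shawe-Taylor. Efficient computation of gapped substring kernels on large alphabets. *Journal of Machine Learning Research*, 6:1323–1344, 2005.

Cristopher Salvi, Thomas Cass, James Foster, Terry Lyons, and Weixin Yang. The signature kernel is the solution of a Goursat PDE. *SIAM Journal on Mathematics of Data Science*, 3(3):873–899, 2021.

Arnold Schönhage. Partial and total matrix multiplication. *SIAM Journal on Computing*, 10(3):434–455, 1981.

Volker Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numerische Mathematik*, 20:238–251, 1973.

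Csaba Tóth, Harald Oberhauser, and Zoltán Szabó. Random Fourier signature features. arXiv:2311.12214, 2023.

Csaba Tóth, Danilo Jr Dela Cruz, and Harald Oberhauser. A user's guide to KSig: GPU-accelerated computation of the signature kernel. arXiv:2501.07145, 2025.
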